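# The multi-terminal vertex separator polytope: short proofs of total dual integrality and 1-sum composition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V\cup T,E)$ be a graph in which $T$ is a set of pairwise nonadjacent terminals. The multi-terminal vertex separator polytope is the convex hull of the incidence vectors of the subsets of $V$ that meet every path between two distinct terminals. Magnouche, Mahjoub and Martin described this polytope by totally dual integral systems for clique stars and for star trees with an internal vertex on every branch. They also showed how to compose it when $G$ consists of two pieces sharing a single nonterminal vertex. We give short, self-contained proofs of these theorems. For the two graph classes, we write down an integer optimal dual solution. For the composition, we reduce the system to one convex inequality, which says that certain intervals fit side by side in $[0,1)$. This argument handles any number of pieces sharing the same vertex.

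*Keywords:* Vertex separator, polytope, total dual integrality, 1-sum, composition of polyhedra

## 1. Introduction

Many graph partitioning problems ask for a cheapest set of vertices whose deletion breaks a network in a prescribed way. Linear programming methods for such problems rely on descriptions of the associated polytopes. These are often obtained by treating a few basic graphs and then finding a rule for gluing graphs together. This paper simplifies both steps for the following problem.

### The multi-terminal vertex separator problem

Let $G=(V\cup T,E)$ be a finite simple graph whose vertices are divided into *nonterminals* $V$ and *terminals* $T$. A *separator* is a set $S\subseteq V$ that meets every path between two distinct terminals. Given weights on $V$, the problem is to find a separator of minimum weight. It is also known as the node multiway cut problem.

### Literature review

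Jost and Naves [7] determined when the inequalities associated with paths between terminals form a totally dual integral system. Cornaz et al. [5] studied the separator polytope and introduced the star tree and clique star inequalities.

The theorems considered here are due to Magnouche, Mahjoub and Martin [8]. They describe the polytopes of star trees and clique stars by minimal counterexample arguments (Theorems 2.2.2 and 2.2.3 there). They obtain total dual integrality separately, by uncrossing lexicographically maximal dual solutions (Theorems 2.3.1 and 2.3.2). Their composition theorem (Theorem 3.2.2) rests on several validity lemmas, a domination result proved by duality, and a three-case analysis of a fractional extreme point.

Composition by means of auxiliary graphs appears earlier in the work of Barahona and Mahjoub [1] on stable sets, and of Bouchakour and Mahjoub [2] on dominating sets. Matching convex combinations along a cutset is a standard way to prove Chvátal's clique cutset theorem [3]. Margot [9] developed a general theory of such compositions for extended formulations; see also Conforti and Pashkovich [4].

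### Our contributions

We give simpler proofs of the five theorems of [8] just cited, using none of the results of that paper.

The four theorems on star trees and clique stars follow from one explicit packing (Lemma 2.2.1). It consists of level sets, as in Edmonds' greedy dual solutions [6]. Nested packings also occur in [8], as the outcome of uncrossing.

For the composition theorem, we keep the auxiliary graphs and mixed inequalities of [8] and use the classical idea of matching convex combinations. The simplification comes from rewriting the mixed inequalities as the single condition (9) below, which is exactly what the matching needs. A short continuity argument (Lemma 3.1.1) replaces the duality step. The proof allows any number of pieces sharing one nonterminal vertex, and this vertex may be adjacent to terminals.

We do not revisit the further results of [8] on facets, algorithms and terminal-sums.

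### Organization of the paper

Section 2 treats star trees and clique stars. Section 3, which is independent of Section 2, proves the composition theorem. Section 4 concludes.

### Notations and definitions

Throughout, no two terminals are adjacent. Thus $V$ is a separator, and so is every subset of $V$ that contains a separator. For $S\subseteq V$, we write $x^S$ for its incidence vector, and $x(S)=\sum_{v\in S}x(v)$ for $x\in\mathbb R^V$. The *separator polytope* is
$$P(G,T)=\operatorname{conv}\{x^S : S\text{ is a separator of }G\}.$$
Its points satisfy the *trivial inequalities*
$$0\le x(v)\le 1\qquad \forall v\in V. \tag{1}$$

A system $Ax\ge b$ is *totally dual integral* (TDI) if the dual of $\min\{cx: Ax\ge b\}$ has an integer optimal solution for every integer vector $c$ for which this minimum is finite.

## 2. $P(G,T)$ in star trees and clique stars

### 2.1. Star trees and clique stars

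Let $T=\{t_1,\dots,t_k\}$ with $k\ge2$.

A *star tree* consists of a nonterminal root $r$ and $k$ paths, called *branches*, that join $r$ to $t_1,\dots,t_k$ and share only $r$. As in [8], each branch is required to have an internal vertex.

A *clique star* consists of a clique on $k$ nonterminals and $k$ disjoint branches that join the vertices of the clique to $t_1,\dots,t_k$. It has no root, and terms involving $r$ are to be omitted for it.

In both cases, let $B_i\neq\emptyset$ be the set of nonterminals, other than $r$, on the branch of $t_i$. A subset of $V$ is a separator if and only if it contains $r$ or meets at least $k-1$ of the sets $B_i$. Hence the inequalities
$$\sum_{i\in I}x(B_i)+(|I|-1)\,x(r)\ \ge\ |I|-1\qquad \forall\, \emptyset\ne I\subseteq\{1,\dots,k\} \tag{2}$$
are valid for $P(G,T)$. These are the star tree inequalities, respectively the clique star inequalities, of the subgraphs spanned by sets of branches.

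### 2.2. Polytopes

**Lemma 2.2.1** *Let $G$ be a star tree or a clique star, and let $c\in\mathbb Z_+^V$. There are a separator $S$ and a list of inequalities (2), repetitions allowed, whose sum has the form $ax\ge c(S)$ with $a\le c$.*

**Proof** Let $m_i=\min_{v\in B_i}c(v)$, and number the branches so that $m_1$ is the largest of these numbers. Put
$$\tau=\min\{c(r),\ m_2+\dots+m_k\}.$$
There is a separator $S$ of weight $\tau$: take either the root or a cheapest vertex from each of $B_2,\dots,B_k$.

Write $\tau=d_2+\dots+d_k$ with integers $0\le d_i\le m_i$, and consider the sets
$$I_h=\{1\}\cup\{i\ge2: d_i\ge h\},\qquad h=1,\dots,m_1 .$$
Each $i\ge 2$ belongs to exactly $d_i$ of them, because $d_i\le m_1$. So $\sum_h(|I_h|-1)=\tau$, and the corresponding inequalities (2) add up to
$$m_1\,x(B_1)+\sum_{i\ge2}d_i\,x(B_i)+\tau\,x(r)\ \ge\ \tau .$$
The coefficient of each vertex $v$ is at most $c(v)$. ■

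**Theorem 2.2.1** *If $G$ is a star tree or a clique star, then $P(G,T)$ is described by (1) and (2).*

**Proof** Let $c\in\mathbb Z^V$, $N=\{v:c(v)<0\}$ and $c^+=\max(c,0)$. Apply Lemma 2.2.1 to $c^+$. To the resulting inequality, add $c^+(v)-a(v)$ times $x(v)\ge0$ for each $v\in V$, and $-c(v)$ times $-x(v)\ge-1$ for each $v\in N$. This expresses
$$cx\ \ge\ c^+(S)+c(N)=c(S\cup N) \tag{3}$$
as a nonnegative integer combination of (1) and (2).

Since $S\cup N$ is a separator, every solution of (1) and (2) therefore satisfies $cx\ge\min\{cz:z\in P(G,T)\}$. This holds for all integer $c$, so every solution belongs to the rational polytope $P(G,T)$. The reverse inclusion is the validity of (1) and (2). ■

### 2.3. Total dual integrality

**Theorem 2.3.1** *If $G$ is a star tree or a clique star, then the system formed by (2) and $x\ge0$ is TDI, with or without the upper bounds $x\le 1$.*

**Proof** Inequality (3) is tight at the feasible point $x^{S\cup N}$, so the integer multipliers that produce it form an optimal dual solution. Without the upper bounds, the minimum is finite only if $c\ge0$. In that case $N=\emptyset$, and no upper bound is used. ■

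Both theorems remain true if further valid inequalities are added to the system, since these can be given multiplier zero. In particular, one may include the inequalities of all star tree or clique star subgraphs.

## 3. Composition of polyhedra by 1-sums

Let $G=(V\cup T,E)$ be the union of graphs $G_i=(V_i\cup T_i,E_i)$, $i=1,\dots,p$, where $p\ge2$ and any two of these graphs have only the nonterminal $u$ in common. We call $G$ their *1-sum*. Let $\widetilde G_i$ be obtained from $G_i$ by adding a nonterminal $w_i$, a terminal $q_i$, and the edges $uw_i$ and $w_iq_i$. Put $\widetilde T_i=T_i\cup\{q_i\}$.

We write the points of $P(\widetilde G_i,\widetilde T_i)$ as $(x,y)$, where $x\in\mathbb R^{V_i}$ and $y$ is the coordinate of $w_i$. Fix any finite description of this polytope consisting of the trivial inequalities and
$$A^ix\ge\alpha^i, \tag{4}$$
$$b^i_jx+y\ge\beta^i_j\qquad\forall j\in L^i. \tag{5}$$

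Such a description always exists. Indeed, a positive coefficient of $y$ can be scaled to $1$. An inequality $ax-\gamma y\ge\alpha$ with $\gamma>0$ can be replaced by $ax\ge\alpha+\gamma$, which implies it when $y\le1$ and is valid because $y$ can always be raised to $1$. In the notation of [8], our (4) collects inequalities (21) and (22), and our (5) is (23).

### 3.1. Structural properties

Define the polytope $R_i$ and the continuous convex function $f_i$ by
$$R_i=\{x\in[0,1]^{V_i}:A^ix\ge\alpha^i\},\qquad f_i(x)=\max\big(\{0\}\cup\{\beta^i_j-b^i_jx: j\in L^i\}\big).$$
The chosen description then reads
$$P(\widetilde G_i,\widetilde T_i)=\{(x,y): x\in R_i,\ f_i(x)\le y\le1\}. \tag{6}$$

Call a separator $S$ of $G_i$ *open* if $u\notin S$ and some path of $G_i-S$ joins $u$ to a terminal. A path between two terminals either stays in one piece or passes from one piece to another through $u$. This gives two observations.

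**(a)** Let $S\subseteq V_i$. Then $S\cup\{w_i\}$ is a separator of $\widetilde G_i$ if and only if $S$ is a separator of $G_i$. The set $S$ itself is a separator of $\widetilde G_i$ if and only if it is a separator of $G_i$ that is not open.

**(b)** A set $S\subseteq V$ is a separator of $G$ if and only if each $S\cap V_i$ is a separator of $G_i$ and at most one of these separators is open.

By (a) and (6), every separator $S$ of $G_i$ satisfies
$$x^S\in R_i,\qquad f_i(x^S)\le1,\qquad f_i(x^S)=0\ \text{ unless $S$ is open}. \tag{7}$$

**Lemma 3.1.1** *Every $x\in R_i$ satisfies $x(u)+f_i(x)\le1$.*

**Proof** Open separators avoid $u$, so by (7) the inequality holds for the incidence vector of every separator of $G_i$. If $f_i(x)\le1$, then $(x,1)\in P(\widetilde G_i,\widetilde T_i)$ by (6). By (a), $x$ is then a convex combination of such incidence vectors, and the inequality follows from the convexity of $f_i$.

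Suppose now that $f_i(x)>1$. By (7), the all-ones vector $\mathbf 1=x^{V_i}$ lies in $R_i$ and has $f_i(\mathbf 1)=0$. Hence some point $z$ strictly between $\mathbf 1$ and $x$ has $f_i(z)=1$. But $z\in R_i$ and $z(u)>0$, which contradicts the case already proved. ■

### 3.2. Composition of polyhedra

For $x\in\mathbb R^V$, let $x_i$ denote its restriction to $V_i$.

**Theorem 3.2.1** *Let $G$ be the 1-sum of $G_1,\dots,G_p$ at the nonterminal $u$, and let each $P(\widetilde G_i,\widetilde T_i)$ be described by (4), (5) and the trivial inequalities. Then $P(G,T)$ is described by (1), the systems $A^ix_i\ge\alpha^i$ for $i=1,\dots,p$, and the mixed inequalities*
$$\sum_{i\in I}b^i_{j_i}x_i-x(u)\ \ge\ \sum_{i\in I}\beta^i_{j_i}-1 \tag{8}$$
*for all $I\subseteq\{1,\dots,p\}$ with $|I|\ge2$ and all choices of $j_i\in L^i$, $i\in I$.*

For $p=2$, this is the system (33)–(37) of [8], and the statement is Theorem 3.2.2 of that paper.

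**Proof** Let $Q$ be the polytope defined by this system. We first show that $x\in Q$ if and only if $x_i\in R_i$ for all $i$ and
$$x(u)+\sum_{i=1}^p f_i(x_i)\ \le\ 1. \tag{9}$$
Inequality (9) implies (8) by the definition of $f_i$. Conversely, let $x\in Q$ and $I=\{i: f_i(x_i)>0\}$. If $|I|\ge2$, then (9) is the inequality (8) for indices $j_i$ attaining the maxima $f_i(x_i)$. If $|I|\le1$, then (9) follows from Lemma 3.1.1.

*The inclusion $P(G,T)\subseteq Q$.* Let $x=x^S$ for a separator $S$ of $G$. By (b) and (7), each $x_i$ lies in $R_i$ and each term on the left of (9) is at most $1$. Moreover, at most one term is nonzero: no $S\cap V_i$ is open if $u\in S$, and at most one is open otherwise. So $x\in Q$.

*The inclusion $Q\subseteq P(G,T)$.* Let $x\in Q$. By (9) and (6), the point $(x_i,f_i(x_i))$ is a convex combination of incidence vectors of separators of $\widetilde G_i$. Deleting $w_i$ from these separators gives, by (a), a convex combination
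$$x_i=\sum_S\lambda^i_S\,x^S$$
over separators $S$ of $G_i$. Those containing $u$ have total weight $x(u)$. The open ones have total weight $\mu_i\le f_i(x_i)$, since each of them comes from a separator containing $w_i$.

By (9), we can choose pairwise disjoint intervals $J_0,J_1,\dots,J_p\subseteq[0,1)$ of lengths $x(u),\mu_1,\dots,\mu_p$. For each $i$, cut $[0,1)$ into finitely many intervals and label them with separators of $G_i$, giving total length $\lambda^i_S$ to the label $S$. Do this so that

- the separators containing $u$ fill $J_0$,
- the open separators fill $J_i$,
- the remaining separators fill the rest of $[0,1)$.

Let $S_i(\theta)$ be the label of the point $\theta$, and put $S(\theta)=S_1(\theta)\cup\dots\cup S_p(\theta)$.

Each $S_i(\theta)$ contains $u$ exactly when $\theta\in J_0$, so $S(\theta)\cap V_i=S_i(\theta)$. At most one $S_i(\theta)$ is open, since $J_1,\dots,J_p$ are disjoint. By (b), $S(\theta)$ is a separator of $G$ for every $\theta$. Finally,
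$$x=\int_0^1x^{S(\theta)}\,d\theta,$$
because both sides restrict to $\sum_S\lambda^i_Sx^S$ on each $V_i$. The integrand is a step function, so this is a finite convex combination, and $x\in P(G,T)$. ■

## 4. Conclusion

For star trees and clique stars, one packing by level sets gives both the description of the separator polytope and total dual integrality. For a 1-sum at a nonterminal $u$, the mixed inequalities express one fact: the events "$u$ is deleted" and "$u$ reaches a terminal of $G_i$", for $i=1,\dots,p$, are mutually exclusive. A point of the composed system leaves enough room to place these events on disjoint intervals, and doing so decomposes it into separators.

Our argument uses the fact that the pieces meet in a single vertex. The question raised in [8] of composing the polytope along larger cliques is not settled here.
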